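# A cube-root law for adaptive tempering in parallel SMC

Claude

*Autonomous unpublished manuscript*

## Abstract

An SMC sampler that chooses its temperatures by the effective sample size (ESS) also chooses how long it runs. We ask whether it runs long enough when its mutations are short. In dimension $d$, with $N$ particles and Langevin mutations of duration $\delta$, we determine the limiting schedule for a class of smooth targets. It is governed by the gradient of the log-likelihood, not by its variance, and it has a phase transition at
$$\delta_*\asymp d^{-1/3}(\log N)^{-1/6}.$$
Above $\delta_*$ the sampler returns the posterior, for log-concave likelihoods. At $\delta_*$ it returns a law given by a nonlinear diffusion. Below $\delta_*$ it returns the *prior*, although it meets its ESS target at every step. Up to logarithmic factors in $\delta$, this failure persists for polynomially many particles and parallel samplers, however they are weighted. The infinite-particle schedule, by contrast, succeeds whenever $\delta\gg d^{-1/2}$.

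## 1 Introduction

Sequential Monte Carlo (SMC) samplers [7] approximate a posterior $\pi\propto\mathcal L\pi_0$ by moving particles through the tempered laws $\pi_\lambda\propto\mathcal L^\lambda\pi_0$. Liang et al. [10] study SMC$_\parallel$, a weighted combination of $P$ independent samplers with $N$ particles each, and compare it with independent parallel chains (MCMC$_\parallel$). For a fixed target and schedule they prove a mean squared error bound $C/(NP)$. Their experiments use $N=32$, dimensions up to order $10^5$, few mutation steps, and the ESS rule of [8] for the temperatures. When mutations are too short, the error reaches a plateau that increasing $P$ does not remove.

The length of an MCMC run is set by the user, whereas this SMC sampler sets its own. *How long does it choose to run, and when is that enough?*

Existing theory takes $N\to\infty$ first or prescribes the schedule. For a fixed target, adaptive tempering is consistent as $N\to\infty$ [2]. The limiting schedule has steps proportional to $\mathrm{Var}_{\pi_\lambda}(\log\mathcal L)^{-1/2}$ and typically has length of order $\sqrt d$, whatever the mutation kernel [4, 6]; see also [16]. For prescribed schedules there are high-dimensional stability results with fixed $N$ [1] and finite-sample bounds [9]. Schedules that account for slow mixing in annealed importance sampling are designed in [11]. To our knowledge, the schedule that the ESS rule actually produces with short mutations in high dimension has not been determined.

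The mechanism is simple. After resampling, the particles are close relatives. Their log-likelihoods therefore differ by the effect of a few mutations, about $\sqrt{d\delta}$, and not by the equilibrium spread $\sqrt d$. The rule then takes about $\sqrt{d\delta}$ steps, for a total mutation time $d^{1/2}\delta^{3/2}$.

Related models appear in evolutionary theory. Cumulant descriptions of Boltzmann selection go back to [13], and the heuristic that a finite population cuts off the front of a fitness wave to [17]. These ideas guided our treatment of $N$. Rigorous rates of adaptation are known for models with prescribed selection strength [15, 18]. Here the population sets that strength itself.

Our contributions are as follows.

- **(a)** The limiting ESS schedule, without product structure (Theorem 3.1), and the exact order $(\log N)^{-1/4}$ of its speed constant (Theorem 3.2).
- **(b)** The consequences for SMC$_\parallel$:
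  - (i) a transition from prior to posterior at $\delta\asymp d^{-1/3}$, with the critical limit (Theorem 4.1);
  - (ii) failure even when $N$ and $P$ grow faster than any power of $d$ (Theorem 4.2);
  - (iii) success of the same particles and kernels under the infinite-particle schedule (Theorem 4.3).

## 2 Setup and Algorithms

Let $\pi_0=\mathcal N(0,\mathsf{Id})$ on $\mathbb R^d$, $\ell=\log\mathcal L$ and $\pi=\pi_1$. Limits are taken as $d\to\infty$, and $\ell$ and $\delta\in(0,1]$ depend on $d$.

**The mutation kernel** $\mathcal M_\lambda$ runs the $\pi_\lambda$-invariant diffusion
$$dX_t=\big(-X_t+\lambda\nabla\ell(X_t)\big)dt+\sqrt2\,dB_t\tag{1}$$
for time $\delta$. This is the usual model for a sequence of small MCMC moves [14].

For a *schedule* $\lambda:[0,\infty)\to[0,1]$, let $X^\lambda$ solve (1) with $\lambda=\lambda(t)$ and $X_0\sim\pi_0$. Write $\mu^\lambda_t$ for its law, and put
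$$G^\lambda(t)=\mu_t^\lambda(|\nabla\ell|^2)^{1/2}.$$

**The ESS rule.** Fix $\alpha\in(0,1)$ and put $a=\log(1/\alpha)$. For $x\in\mathbb R^N$ let
$$\Lambda_x(s)=\log\frac1N\sum_i e^{sx^i},\qquad h(x)=\inf\{u>0:\Lambda_x(2u)-2\Lambda_x(u)\ge a\}.$$
Thus $h(x)\in(0,\infty]$ is the increment $u$ at which the weights $e^{ux^i}$ have ESS equal to $\alpha N$.

> **Algorithm 1 (adaptive SMC).** Draw $\theta_0^1,\dots,\theta_0^N$ independently from $\pi_0$ and set $\lambda_0=0$. While $\lambda_j<1$:
>
> 1. Set $h_j=h\big((\ell(\theta_j^i))_i\big)$ and $\lambda_{j+1}=1\wedge(\lambda_j+h_j)$.
> 2. **Selection:** draw $N$ parents independently, with probabilities proportional to $e^{(\lambda_{j+1}-\lambda_j)\ell(\theta^i_j)}$.
> 3. **Mutation:** move them independently by $\mathcal M_{\lambda_{j+1}}$ to obtain the $\theta_{j+1}^i$.

Let $J$ be the number of steps, so that $J\delta$ is the serial running time. The schedule of the run is $\lambda(t)=\lambda_j$ on $((j-1)\delta,j\delta]$, and $1$ after time $J\delta$.

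**The SMC$_\parallel$ estimator** combines $P$ independent runs:
$$\hat\varphi=\sum_{p=1}^P\omega_p\,\frac1N\sum_{i=1}^N\varphi(\theta^{i,p}_{J_p}).$$
In [10], $\omega_p$ is proportional to the evidence estimate of run $p$. Our results hold for any random probability vector $\omega$.

Throughout, $\varphi$ is $d^{-1/2}$-Lipschitz. Examples are $|\theta|/\sqrt d$ and coordinate averages $d^{-1}\sum_k\psi(\theta_k)$ with $\psi$ 1-Lipschitz. We write $Q=\log(NPd)$.

## 3 The schedule of a single SMC sampler

In this section $P=1$. We use two assumptions, stated precisely in Appendix A together with the proofs.

- Assumption A.1 bounds derivatives of $\ell$. It allows multimodal targets.
- Assumption A.2 asks for negative average curvature and a confining drift. It keeps $|\nabla\ell|$ of order $\sqrt d$.

Both hold for the linear Gaussian model $y=X\theta+\mathcal N(0,\mathsf{Id})$ when $\|X\|=O(1)$, $|X^\top y|=O(\sqrt d)$ and $\operatorname{tr}X^\top X\asymp d$.

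**The limiting particle system** is a Markov chain $x_j\in\mathbb R^N$, started from independent standard normals. Given $x$, it draws $N$ parents with probabilities proportional to $e^{h(x)x^i}$, and adds an independent standard normal to each.

All parents coincide with probability at least $N^{1-N}$. So, modulo translations, the chain satisfies Doeblin's condition and has a unique stationary law. Let
$$c_N=\text{the stationary mean of }h(x).$$
This constant depends only on $N$ and $\alpha$. By Lemma A.6 it is finite when $\alpha N>2$.

**Theorem 3.1.** *Suppose Assumptions A.1 and A.2 hold, $N>2/\alpha$ is fixed, $\delta\to0$ and $d\delta\to\infty$. Suppose also that $\delta d^{1/3}$ is bounded or that $\ell$ is concave. Then*
$$\max_{k\le J}\Big|\lambda_k-\sum_{j<k}\frac{c_N}{\sqrt{2\delta}\,|\nabla\ell(\theta_j^1)|}\Big|\to0\quad\text{in probability}.$$
*With probability tending to one, $J/\sqrt{d\delta}$ lies between two positive constants.*

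The number of particles enters only through $c_N$, and its effect is very weak.

**Theorem 3.2.** *There is $C$, depending only on $\alpha$, such that for all $N>2/\alpha$,*
$$C^{-1}(\log N)^{-1/4}\le c_N\le C(\log N)^{-1/4}.$$

## 4 Parallel SMC (SMC$_\parallel$)

**The phase transition.** Define
$$\delta_*=\Big(\frac{c_N^2}{2d}\Big)^{1/3}\asymp d^{-1/3}(\log N)^{-1/6},\qquad A=\Big(\frac\delta{\delta_*}\Big)^{3/2}.$$

**Theorem 4.1.** *Suppose Assumptions A.1 and A.2 hold, $N>2/\alpha$ and $P$ are fixed, and $\delta\to0$. The following limits hold in probability, for every $p$.*

*(i) If $A\to0$, then $J_p\delta\to0$ and $\hat\varphi-\pi_0(\varphi)\to0$.*

*(ii) If $A$ stays bounded away from $0$ and $\infty$, then*
$$\bar\lambda(t)=1\wedge\int_0^t\frac{\sqrt d}{A\,G^{\bar\lambda}(u)}\,du\tag{2}$$
*has a unique solution, which reaches $1$ at a time $t_*\asymp A$. Moreover $J_p\delta-t_*\to0$ and $\hat\varphi-\mu^{\bar\lambda}_{t_*}(\varphi)\to0$.*

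*(iii) If $A\to\infty$ and $\ell$ is concave, then $J_p\delta\to\infty$ and $\hat\varphi-\pi(\varphi)\to0$.*

**Growing $N$ and $P$.** The failure in (i) needs neither Assumption A.2 nor a fixed number of particles.

**Theorem 4.2.** *Suppose Assumption A.1 holds. Let $N$ and $P$ depend on $d$, with $Q\le d^{1/8}$ and $\delta d^{1/3}Q^2\to0$. Then, with probability tending to one,*
$$\max_pJ_p\le C\big(Q^{5/2}\sqrt{d\delta}+Q^{5/4}d^{1/4}\big)=o(1/\delta),$$
*and $\hat\varphi-\pi_0(\varphi)\to0$ in probability.*

**The infinite-particle schedule** replaces the empirical averages in the ESS rule by exact ones. Its increment $h$ at $\lambda$ solves $\pi_\lambda(e^{h\ell})^2=\alpha\,\pi_\lambda(e^{2h\ell})$.

**Theorem 4.3.** *Suppose Assumption A.1 holds and $\ell$ is concave.*

*(i) Suppose the temperatures are chosen by any rule with increments in $[0,\epsilon\delta]$ that reaches $1$ within $n$ steps, where $nQ=o(d)$. Then $|\hat\varphi-\pi(\varphi)|\le C\epsilon+o_{\mathbb P}(1)$.*

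*(ii) Under Assumption A.2, the infinite-particle schedule has $J\asymp\sqrt d$. With this schedule, $\hat\varphi-\pi(\varphi)\to0$ in probability whenever $\delta\sqrt d\to\infty$ and $Q\le d^{1/8}$.*

Take $\delta=d^{-\gamma}$ with $1/3<\gamma<1/2$, and $N,P$ polynomial in $d$. The ESS rule returns the prior, while the schedule it is meant to estimate returns the posterior. The failure is therefore caused by the adaptation. Freezing the schedule of a pilot run does not help, since that schedule is equally short.

**Example.** Let $\ell=-\beta|\theta|^2/2$ with $\beta>0$. Then $\mu_t^{\bar\lambda}=\mathcal N(0,w^{-2}\mathsf{Id})$, where $\frac{d}{dt}w^{-2}=2-2zw^{-2}$ and $z=1+\beta\bar\lambda$. Equation (2) gives $dz/dt=w/A$, and hence
$$\frac{dw}{dz}=A(z-w^2),\qquad w(1)=1.$$
The deficit $y=z-w^2$ solves $y'=1-2Awy$ with $y(1)=0$. So for every $A$ the output precision $w(1+\beta)^2$ lies strictly between the prior precision $1$ and the posterior precision $1+\beta$.

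As $A\to\infty$, the final deficit is asymptotic to $1/(2A\sqrt{1+\beta})$. MCMC$_\parallel$ run for the same time $t_*\asymp A$ has a bias exponentially small in $A$. See [5] for the slowing effect of tempering on Langevin dynamics.

## 5 Further Directions

- The cut-off heuristic of [17] suggests that $c_N(\log N)^{1/4}\to(a^3/6)^{1/4}$. We have proved only the order.
- It would be useful to extend Theorem 3.1 to Metropolis-adjusted kernels, where rejections also create diversity.

### 5.1 Discussion of Limitations

The factor $(\log N)^{-1/6}$ is obtained by letting $d\to\infty$ first. In the joint limit, Theorem 4.2 loses a power of $Q$. Mutations are exact diffusions, and accuracy is measured by $d^{-1/2}$-Lipschitz functions.

The ReLU networks of [10] do not satisfy our assumptions. Their reported costs also grow roughly linearly in the number of mutation steps, whereas our running time grows like $\delta^{3/2}$. We do not claim a quantitative explanation of those experiments.

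## 6 Conclusion

With short mutations, the ESS reflects how far the last few mutations moved the log-likelihood. Shorter mutations then produce *fewer* temperatures, and below $\delta\asymp d^{-1/3}$ the sampler stops before it has left the prior. Polynomially many extra particles or processors lower this threshold by at most logarithmic factors. Capping the temperature increment at a small multiple of $\delta$ is a simple safeguard.

## A Theoretical results

### A.1 Assumptions and Lemmas

The constant $K\ge1$ does not depend on $d$.

**Assumption A.1.** The function $\ell$ is $C^3$ and bounded above, $|\nabla\ell(0)|\le K\sqrt d$, and everywhere $\|\nabla^2\ell\|_{\rm op}\le K$ and $|\nabla\Delta\ell|\le K\sqrt d$.

**Assumption A.2.** Everywhere, $\Delta\ell\le-d/K$ and $\theta\cdot\nabla\ell(\theta)\le K^2d+|\theta|^2/2$.

Assumption A.1 is in force throughout. Times are at most a fixed $T$, unless $\ell$ is concave, in which case they are arbitrary. Call $n\ge1$ *admissible* if $n\delta$ is such a time and $nQ\le d$.

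Constants $c,C$ may depend on $K,\alpha,T$. They depend on $N$ only in Lemmas A.6–A.7 and Theorems 3.1 and 4.1.

We use Gaussian integration by parts and two standard inequalities [3, 12]. If $Y$ is a functional of a standard Gaussian input, with Cameron–Martin gradient $\mathsf DY$, then for $q\ge2$,
$$\|Y-\mathbb EY\|_q\le C\sqrt q\,\big\||\mathsf DY|\big\|_q,\qquad \mathbb P(|Y-\mathbb EY|>r)\le2e^{-r^2/(2\sup|\mathsf DY|^2)}.\tag{3}$$

Let $F_{u,t}$ be the Jacobian of the flow of (1) from time $u$ to time $t$. The derivatives of $X_t$ with respect to $X_0$ and $dB_u$ are $F_{0,t}$ and $\sqrt2F_{u,t}$. Put $\varrho=-1$ if $\ell$ is concave, and $\varrho=K$ otherwise. Gronwall's inequality gives $\|F_{u,t}\|\le e^{\varrho(t-u)}$, and $\|F_{u,t}-\mathsf{Id}\|\le C(t-u)$ for $t-u\le1$. Hence $X_t^\lambda$ is a $C$-Lipschitz function of $(X_0,B)$.

It also gives $\mathbb E|X^\lambda_t|^2\le Cd$ and, for a common input,
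$$|X_t^\lambda-X_t^{\lambda'}|\le\int_0^te^{\varrho(t-u)}|\lambda(u)-\lambda'(u)|\,|\nabla\ell(X_u^{\lambda'})|\,du,\tag{4}$$
$$|X_{t+s}-X_t|\le C\Big(s(\sqrt d+|X_t|)+\sup_{u\le s}|B_{t+u}-B_t|\Big),\qquad s\le1.\tag{5}$$

The generator applied to $\ell$ is $g_\lambda=\Delta\ell+(-\theta+\lambda\nabla\ell)\cdot\nabla\ell$. For $\lambda\in[0,3]$ it satisfies $|\nabla g_\lambda|\le C(\sqrt d+|\theta|)$.

**Lemma A.3.** *Under Assumption A.2, $2c_0\sqrt d\le G^\lambda(t)\le C\sqrt d$ for all schedules and all $t\ge0$, with constants depending only on $K$.*

**Lemma A.4.** *Let $n$ be admissible and $f$ be 1-Lipschitz. Let parents and temperatures be chosen by any rule, and let $\lambda^p$ be the realized schedule of run $p$. With probability at least $1-d^{-2}$, for all $i,p$ and $j\le n$,*
$$|\theta_j^{i,p}|\le C_0\sqrt d,\qquad|f(\theta_j^{i,p})-\mu_{j\delta}^{\lambda^p}(f)|\le C\sqrt{nQ}.$$

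For $x\in\mathbb R^N$ with $h=h(x)<\infty$, define
$$D_x(s)=\Lambda_x(s+h)-\Lambda_x(s)-\Lambda_x(h),\qquad V(x)=\Lambda_x'(h)-\Lambda_x'(0).$$
By convexity $D_x$ is nondecreasing, with $D_x(0)=0$ and $D_x(h)=a$. Let $y$ be obtained by resampling $x$ with weights $e^{hx^i}$. Then $V(x)=\mathbb E\bar y-\bar x$, where a bar denotes the average of the coordinates.

**Lemma A.5.** *There is $C_*$, depending only on $\alpha$, such that for all $s>0$,*
$$\mathbb E\Lambda_y(s)\ge\Lambda_x(s)+D_x(s)-C_*sV(x).$$

Put $\mathcal G=\{\theta:|\theta|\le C_0\sqrt d,\ |\nabla\ell(\theta)|\ge c_0\sqrt d\}$.

**Lemma A.6.** *(i) Let $\alpha N>2$. Suppose the $x^i$ are independent, and each lies in any given interval of length $r$ with probability at most $p(r)$. Then $\mathbb P(h(x)>u)\le Cp(C/u)^2$.*

*(ii) For small $\delta$, $\theta\in\mathcal G$ and $X\sim\mathcal M_\lambda(\theta,\cdot)$, the variable $\ell(X)$ satisfies this bound with $p(r)=Cr/\sqrt{d\delta}+Ce^{-cd}$.*

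The *unstopped* algorithm runs forever. It always selects with weights $e^{h_j\ell}$, or uniformly among the maximizers if $h_j=\infty$, and it keeps $\lambda_{j+1}=1\wedge(\lambda_j+h_j)$. It has the same $J$ and schedule as Algorithm 1, and the same particles before step $J$.

**Lemma A.7.** *Fix $m$ and $N>2/\alpha$, and let $\delta\to0$ and $d\delta\to\infty$. In the unstopped algorithm, suppose all parents at some step equal $\theta_*\in\mathcal G$ and are about to be mutated at temperature $\lambda_*$. Number the next generations $1,\dots,m$, and put $\sigma=\sqrt{2\delta}\,|\nabla\ell(\theta_*)|$. Then, uniformly in $\theta_*$ and $\lambda_*$,*
$$(\sigma h_1,\dots,\sigma h_m)\Rightarrow(h(x_0),\dots,h(x_{m-1})),$$
*where $(x_j)$ is the limiting particle system.*

### A.2 Proof relating to Lemma A.3

Itô's formula gives $\frac d{dt}\mathbb E|X_t|^2\le-\mathbb E|X_t|^2+Cd$, which yields the upper bound.

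Choose $u_0$ so that $\|F_{u,t}-\mathsf{Id}\|\le1/(2K^2)$ when $t-u\le u_0$. For such times, $\operatorname{tr}(\nabla^2\ell(X_t)F_{u,t})\le-d/(2K)$. If $t\ge u_0$, integration by parts gives
$$\mathbb E\big[\nabla\ell(X_t)\cdot(B_t-B_{t-u_0})\big]=\sqrt2\int_{t-u_0}^t\mathbb E\operatorname{tr}\big(\nabla^2\ell(X_t)F_{u,t}\big)du\le-cd.$$
If $t<u_0$, it gives $\mathbb E[\nabla\ell(X_t)\cdot X_0]\le-cd$. In both cases Cauchy–Schwarz yields the lower bound. ∎

### A.3 Proof relating to Lemma A.4

Draw in advance the initial points, and an independent Brownian segment for each triple $(j,i,p)$. Every particle is obtained by solving (1) along a sequence of labels $i_0,\dots,i_j$.

Fix a run, a sequence of labels, a step $j$, and temperatures in $\{0,1/d,\dots,1\}^n$. There are at most $PN^{n+1}(n+1)(d+1)^n\le e^{CnQ}$ such choices.

For each choice, $f(X_{j\delta})$ and the supremum of $|X_u|$ over the $j$th time interval are $C$-Lipschitz functions of a standard Gaussian input. The supremum has mean at most $C\sqrt d$, by (5). By (3) and a union bound, all these variables are within $C\sqrt{nQ}\le C\sqrt d$ of their means, with probability at least $1-d^{-2}$.

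On this event, round the realized temperatures to the grid. By (4), this moves each particle, and each $\mu_{j\delta}^\lambda(f)$, by at most $Cd^{-1/2}$. ∎

### A.4 Proof relating to Lemma A.5

Let $W_i=e^{hx^i-\Lambda_x(h)}$ and $R=\max_iW_i\ge1$. The $W_i$ have average $1$ and mean square $1/\alpha$. So $N\ge\alpha R^2$, and
$$hV(x)=\frac1N\sum_i(W_i-1)\log W_i\ge\frac1{NR}\sum_i(W_i-1)^2=\frac{1/\alpha-1}R.\tag{6}$$

Put $r=s/h$. Let $I_1,\dots,I_N$ be the selected indices, so that $\mathbb P(I_k=i)=W_i/N$. Define
$$\nu=\mathbb EW_{I_1}^r,\qquad Y=\frac1{N\nu}\sum_kW_{I_k}^r,\qquad U_k=\log(R/W_{I_k})\ge0.$$
Then $\mathbb EY=1$ and $\Lambda_y(s)=\Lambda_x(s)+D_x(s)+\log Y$. By (6), it suffices to show $-\mathbb E\log Y\le Cr/R$.

We have $1\le\nu\le R^r$, $N\nu\ge R^{1+r}$ and $\mathbb EU_1^2\le4\log^2R+2$. The second moments of the $N$ nonnegative summands of $Y$ add up to at most $R^r/(N\nu)\le1/R$. Hence $\operatorname{Var}Y\le1/R$. Chernoff's bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, gives $\mathbb P(Y<1/2)\le e^{-R/8}$.

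For $r\le1/4$ we also have
$$\operatorname{Var}Y\le\frac{\mathbb E(R^r-W_{I_1}^r)^2}N\le\frac{r^2R^{1/2}\,\mathbb EU_1^2}{\alpha R^2}.$$
So $\operatorname{Var}Y\le Cr/R$ for every $r>0$.

By Jensen's inequality and $\nu\le R^r$, we have $-\log Y\le r\bar U$. Using Taylor's formula on $\{Y\ge1/2\}$,
$$-\log Y\le(1-Y)+2(1-Y)^2+r\bar U\,\mathbf 1\{Y<1/2\}.$$
The expectation of the right side is at most $Cr/R+re^{-R/16}(\mathbb EU_1^2)^{1/2}\le Cr/R$. ∎

### A.5 Proof relating to Lemma A.6

(i) Suppose the third largest coordinate lies $g$ below the maximum. By Cauchy–Schwarz, the weights $e^{ux^i}$ have ESS at most $(\sqrt2+Ne^{-ug})^2$. Since $\alpha N>2$, the event $h(x)>u$ forces $g\le C/u$. Now take a union bound over triples, conditioning on one member of each.

(ii) Let $\mathsf e=\nabla\ell(\theta)/|\nabla\ell(\theta)|$. Write $B_u=\tilde B_u+u\delta^{-1/2}\zeta\,\mathsf e$, where $\zeta=\mathsf e\cdot B_\delta/\sqrt\delta$ is standard normal and independent of $\tilde B$. Outside an event of probability $Ce^{-cd}$, we have $\sup_{u\le\delta}|\tilde B_u|\le C\sqrt{d\delta}$ and $|\zeta|\le\sqrt d$.

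For such $\tilde B$ and all such $\zeta$, (5) gives $|X_\delta-\theta|\le C\sqrt{d\delta}$. Also $\partial_\zeta X_\delta=\sqrt{2\delta}\,(\mathsf e+O(\delta))$. Therefore
$$\partial_\zeta\ell(X_\delta)\ge\sqrt{2\delta}\,(c_0\sqrt d-C\sqrt{d\delta})\ge c\sqrt{d\delta}.$$
The claim follows because $\zeta$ has a bounded density. ∎

### A.6 Proof relating to Lemma A.7

Note that $\sigma\asymp\sqrt{d\delta}\to\infty$. Project the increment of each Brownian segment on the direction of $\nabla\ell(\theta_*)$, and divide by $\sqrt\delta$. Use these independent standard normals to drive the limiting system. Use the same uniform variables for selection in both systems.

We show by induction on $r\le m$ that the two genealogies agree up to generation $r$ with probability tending to one, and that
$$\ell(\theta_r^i)/\sigma=(\text{a term independent of }i)+x_{r-1}^i+o_{\mathbb P}(1).\tag{7}$$
The function $h$ and the selection probabilities are translation invariant, and continuous at vectors with distinct coordinates. So (7) gives $\sigma h_r-h(x_{r-1})\to0$, and agreement of the next selection. It remains to prove (7), knowing that the temperatures up to time $t=r\delta$ equal $\lambda_*+O_{\mathbb P}(1/\sigma)$.

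Fix one of the finitely many label sequences. Let $X$ solve (1) from $\theta_*$ along these labels, with the realized temperatures. Let $\tilde X$ be the solution with the same noise and constant temperature $\lambda_*$. By (5), both stay within $O_{\mathbb P}(\sqrt{d\delta})$ of $\theta_*$.

The variable $Y=\ell(\tilde X_t)-\sqrt2\,\nabla\ell(\theta_*)\cdot B_t$ has derivative $\sqrt2\,(F_{u,t}^\top\nabla\ell(\tilde X_t)-\nabla\ell(\theta_*))$ with respect to $dB_u$. This has mean square $O(d\delta)$, so (3) gives $\operatorname{Var}Y\le Cd\delta^2$. The mean of $Y$ does not depend on the labels.

The difference $Z=X-\tilde X$ satisfies $\dot Z=O(|Z|)+(\lambda(u)-\lambda_*)\nabla\ell(X_u)$. Hence $\sup|Z|=O_{\mathbb P}(\sqrt\delta)$, and
$$Z_t=\nabla\ell(\theta_*)\int_0^t(\lambda(u)-\lambda_*)\,du+O_{\mathbb P}(\delta).$$
It follows that
$$\ell(X_t)-\ell(\tilde X_t)=|\nabla\ell(\theta_*)|^2\int_0^t(\lambda(u)-\lambda_*)\,du+O_{\mathbb P}(\delta\sqrt d).$$
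The main term is the same for all labels. Since $\delta\sqrt d=o(\sigma)$, (7) follows. ∎

### A.7 Proof relating to Theorem 3.1

Use the unstopped algorithm, with realized schedule $\lambda$. Put $w_j=1/(\sqrt{2\delta}\,G^\lambda(j\delta))$. By Lemma A.3 and (5), uniformly in $j$,
$$w_j\asymp(d\delta)^{-1/2},\qquad w_{j+1}/w_j=1+O(\sqrt\delta).$$
Take $n=\lceil C\sqrt{d\delta}\rceil$, with $C$ so large that $c_N\sum_{j<n}w_j\ge2$. Then $2n$ is admissible and $nQ=o(d)$.

Apply Lemma A.4 to $|\nabla\ell|/K$, whose variance under $\mu_t^\lambda$ is $O(1)$ by (3). With probability tending to one, all particles up to step $2n$ lie in $\mathcal G$, and uniformly
$$|\nabla\ell(\theta_j^i)|=(1+o(1))\,G^\lambda(j\delta).\tag{8}$$

Regard generation $0$ as the $\mathcal M_0$-mutation of a generation $-1$ of prior draws, which also lie in $\mathcal G$ with probability tending to one. Define
$$\eta_j=\sqrt{2\delta}\,|\nabla\ell(\theta_j^1)|\,(h_j\wedge1)$$
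if generations $j-1$ and $j$ lie in $\mathcal G$, and $\eta_j=0$ otherwise. Since $\eta_j\le C\sqrt d$, Lemma A.6 gives $\mathbb P(\eta_j>t)\le Ct^{-2}$. So the $\eta_j$ are uniformly integrable.

Consider a block of $m$ consecutive steps. With probability at least $1-(1-N^{1-N})^{\lfloor\sqrt m\rfloor}$, all parents coincide at one of its first $\lfloor\sqrt m\rfloor$ steps. From the first such step, Lemma A.7 applies, and $|\nabla\ell(\theta_j^1)|/|\nabla\ell(\theta_*)|\to1$ by (5).

The ergodic theorem for the limiting system and uniform integrability now give the following. For each $\epsilon>0$ there is $m$ such that, for large $d$ and all $k\le n$,
$$\mathbb E\Big|\sum_{j=k}^{k+m-1}(\eta_j-c_N)\Big|\le\epsilon m.$$

On the event above, $h_j\wedge1=(1+o(1))w_j\eta_j$. Within a block, $w_j$ is constant up to a factor $1+o(1)$. An incomplete block contributes at most the deviation of its full block plus $2mc_N$, since $\eta_j\ge0$. Summing over blocks and letting $\epsilon\to0$, we obtain
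$$\max_{k\le n}\Big|\sum_{j<k}(h_j\wedge1)-c_N\sum_{j<k}w_j\Big|\to0\quad\text{in probability}.$$

Now $\lambda_k=1\wedge\sum_{j<k}(h_j\wedge1)$ and $\max_jw_j\to0$. So $J\le n$ with probability tending to one, and
$$\max_{k\le J}\Big|\lambda_k-c_N\sum_{j<k}w_j\Big|\to0\quad\text{in probability}.\tag{9}$$
Together with (8), this proves both claims. ∎

### A.8 Proof relating to Theorem 3.2

Write $L=\log N$. Let $x$ be stationary, $y$ its resampled version, and $x'$ the next state. The oscillation $\operatorname{osc}x=\max x-\min x$ is integrable, because
$$\mathbb E[\operatorname{osc}x'\mid x]\le(1-N^{1-N})\operatorname{osc}x+2\sqrt{2L}.$$
Put $v=\mathbb EV(x)>0$.

**Lower bound.** By stationarity modulo translations, $\mathbb E[\Lambda_{x'}(s)-\Lambda_x(s)]=sv$. Jensen's inequality gives
$$\mathbb E[\Lambda_{x'}(s)\mid x]\le\Lambda_x(s)+D_x(s)+s^2/2,\qquad\mathbb E[\Lambda_{x'}(s)\mid y]\ge\Lambda_y(s).$$
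With Lemma A.5 and $C_1=1+C_*$, we obtain for all $s>0$
$$sv-s^2/2\le\mathbb ED_x(s)\le C_1sv.\tag{10}$$

Take $s=2c_N$. With probability at least $1/2$ we have $h\le s$, and then $D_x(s)\ge a$. So $v\ge c/c_N$.

Next, $\max x\ge\Lambda_x'(s)\ge\Lambda_x(s)/s\ge\max x-L/s$. By convexity, $D_x(v)\le D_x(s)+hL/s$. Taking $s=v/(4C_1)$ and using (10) twice,
$$v^2/2\le v^2/4+4C_1c_NL/v,\qquad\text{so}\qquad v^3\le Cc_NL.\tag{11}$$
Combining the two bounds on $v$ gives $c_N^4L\ge c$.

**Upper bound.** Each $c_N$ is finite, so we may assume that $N$ is large.

*Step 1: $\mathbb Eh^2\le C$.* If $h>t$, the weights $e^{tx^i-\Lambda_x(t)}$ have average $1$ and mean square at most $1/\alpha$. By the Paley–Zygmund and Markov inequalities, at least $\alpha N/8$ of them lie in $[1/2,8/\alpha]$. Thus at least $cN^4$ quadruples of distinct coordinates have diameter at most $C/t$.

Given the parents, the coordinates are independent normals with unit variance. So the expected number of such quadruples is at most $CN^4t^{-3}$. Hence $\mathbb P(h>t)\le Ct^{-3}$.

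*Step 2: bad states.* Put $S=L^{1/4}$, and translate $x$ so that $\Lambda_x(h)=0$. Call $x$ *good* if $h\le S$ and $\Lambda_x(8S)\le L/8$, and *bad* otherwise.

If $\Lambda_x(8S)>L/8$, convexity gives $D_x(8S)\ge h\Lambda_x(8S)/(8S)\ge hL/(64S)$. By Step 1, (10) and (11),
$$\mathbb E[h;\,x\text{ bad}]\le\frac{\mathbb Eh^2}S+\frac{CS^2v}L\le CL^{-1/4}+CL^{-1/6}c_N^{1/3}.\tag{12}$$

*Step 3: good states.* Let $m=\lfloor\gamma\sqrt L\rfloor$, where $\gamma>0$ satisfies $32\gamma\le1/100$ and $2\gamma+2\sqrt{(a+4)\gamma}\le1$. Start from a good state $x_0$, translated as above. Write $\Lambda_k=\Lambda_{x_k}$, $h_k=h(x_k)$ and $\tau_k=\sum_{r<k}h_r$. We claim that
$$\mathbb P(\tau_m>2S)\le CN^{-1/100}.\tag{13}$$

For real $b$ define
$$H_k(b)=\Lambda_k(b-\tau_k)+\sum_{r<k}\Lambda_r(h_r),\qquad Y_k(b)=H_k(b)-\frac12\sum_{r=1}^k(b-\tau_r)^2.$$
The function $H_k$ is convex. Given the past, $e^{Y_{k+1}(b)-Y_k(b)}$ is an average of $N$ independent variables with mean $1$. So $e^{Y_k(b)}$ is a martingale; this is the usual unbiasedness identity for SMC. The conditional variance of that average is at most
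$$N^{-1}\exp\big\{H_k(2b-\tau_{k+1})-2H_k(b)+H_k(\tau_{k+1})+(b-\tau_{k+1})^2\big\}.\tag{14}$$

If $k\le m$ and $\tau_k\le4S$, then $0\le H_k-Y_k\le32mS^2\le L/100$ on $[0,8S]$. Apply the maximal inequality to the martingales at $b=0$ and $b=8S$, and use convexity. Outside an event of probability $2N^{-1/100}$, all such $k$ satisfy
$$H_k\le L/8+L/50\le L/6\quad\text{on }[0,8S].\tag{15}$$

Let $\mathcal B=S^{-1}\mathbb Z\cap[h_0,4S]$. On $\mathcal B$ we have $Y_0=\Lambda_0\ge0$, by convexity. Suppose that (15) holds at step $k<m$, and that $b\in\mathcal B$ satisfies $b\ge\tau_{k+1}$ and $Y_k(b)\ge-1$. These conditions are determined at step $k$. Under them, (14) is at most
$$N^{-1}e^{L/3+2+16\sqrt L}\le N^{-1/2}.$$
By Chebyshev's inequality, $|Y_{k+1}(b)-Y_k(b)|\le1/m$ except with conditional probability $4m^2N^{-1/2}$.

There are $O(L)$ pairs $(k,b)$. A union bound and induction on $k$ show that, outside an event of probability $CN^{-1/100}$,
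$$|Y_k(b)-\Lambda_0(b)|\le k/m\le1\qquad(1\le k\le m,\ b\in\mathcal B,\ b\ge\tau_k).\tag{16}$$

Assume (16), and let $1\le k<m$ with $\tau_k\le2S$. Let $u$ be the least positive multiple of $1/S$ with $ku^2>a+4$. Suppose that $h_k\ge u+1/S$. Then $[\tau_k,\tau_k+2h_k]$ contains three points $b,b+u,b+2u$ of $\mathcal B$.

The second difference of a convex function over an interval dominates its second difference over any subinterval. By the ESS rule, (16) and convexity of $\Lambda_0$,
$$a\ge H_k(b+2u)-2H_k(b+u)+H_k(b)\ge ku^2-4>a,$$
a contradiction. Thus $h_k\le\sqrt{(a+4)/k}+2/S$. Starting from $\tau_1\le S$, induction gives
$$\tau_{k+1}\le S+2\sqrt{(a+4)m}+2m/S\le2S.$$
This proves (13).

*Step 4: averaging.* Consider $m$ consecutive steps of the stationary chain. Use (12) before the first good state and (13) from that state onward. On the exceptional event in (13), use Cauchy–Schwarz and Step 1. This gives
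$$mc_N\le m\,\mathbb E[h;\,x\text{ bad}]+2S+CmN^{-1/200}.$$
So $z=c_NL^{1/4}$ satisfies $z\le C+Cz^{1/3}$, and is bounded. ∎

### A.9 Proof relating to Theorem 4.2

For constants $C_2$ and $C_3$, chosen below in this order, put
$$\Gamma=C_2\sqrt{d\delta Q},\qquad m=\big\lceil C_3\big(Q\Gamma+(dQ)^{1/4}\big)\big\rceil,\qquad n=\lceil Q\rceil m.$$
The hypotheses give $n\delta\to0$ and $nQ=o(d)$. So $n+1$ is admissible with $T=1$ for large $d$.

**Regularity.** Call a run *regular up to step $j$* if two conditions hold:

- its initial log-likelihoods have oscillation at most $C_2\sqrt{dQ}$;
- at each step up to $j\wedge J$, the $N$ increments $\ell(\text{child})-\ell(\text{parent})$ have oscillation at most $\Gamma$.

We show that all runs are regular up to step $n$, with probability tending to one.

The mean increment from $\theta$ is $b_\lambda(\theta)=\int_0^\delta\mathbb E_\theta\, g_\lambda(X_u)\,du$. On the ball $|\theta|\le C_0\sqrt d$ it is $C\delta\sqrt d$-Lipschitz in $\theta$ and $C\delta d$-Lipschitz in $\lambda$. Apply Lemma A.4 to Lipschitz extensions of $b_0,b_{1/d},\dots,b_1$. With probability tending to one, for every $\lambda$, the oscillation of $b_\lambda$ within any generation of any run is at most
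$$C\delta\sqrt{dnQ}+C\delta\le C\sqrt{d\delta Q}.$$

Given a parent in the ball, (3) with $q=3Q$ and Markov's inequality show that the increment is within $C\sqrt{d\delta Q}$ of its mean, except with probability $e^{-3Q}$. Likewise, each initial log-likelihood is within $C\sqrt{dQ}$ of its mean. There are at most $NP(n+1)\le e^Q$ such events. This gives regularity for a suitable $C_2$.

**A Lyapunov function.** Fix a run, let $x_j=(\ell(\theta_j^i))_i$, and put $s=2/m$. Define
$$\Phi(x)=\big(s\max x-\Lambda_x(s)\big)+C_*s\,(\max x-\bar x).$$
Then $0\le\Phi(x)\le(1+C_*)s\operatorname{osc}x$.

Selection cannot increase the maximum. So by Lemma A.5, a selection with increment $h(x)$ lowers $\Phi$ by at least $D_x(s)$ in expectation. A regular mutation raises $\Phi$ by at most $(1+C_*)s\Gamma$.

Let $\mathcal A_j$ be the event that the run is regular up to step $j$ and $J>j+1$. These events decrease, and $\mathcal A_j$ is determined at step $j$. On $\mathcal A_j$ with $j\le n$, we have $\operatorname{osc}x_j\le C_2\sqrt{dQ}+n\Gamma$. Telescoping $\mathbb E[\Phi(x_j)\mathbf 1_{\mathcal A_j}]$ gives, for $k+m\le n$,
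$$\mathbb E\sum_{j=k}^{k+m-1}D_{x_j}(s)\mathbf 1_{\mathcal A_j}\le Cs\big(C_2\sqrt{dQ}+n\Gamma\big)\,\mathbb P(\mathcal A_k).$$

On $\mathcal A_{k+m}$, the $m$ increments $h_j$ of this block add up to less than $1$. At least half of them are therefore at most $s$, and for those $D_{x_j}(s)\ge a$. Hence, for large $C_3$,
$$\mathbb P(\mathcal A_{k+m})\le\frac{C(C_2\sqrt{dQ}+Qm\Gamma)}{m^2}\,\mathbb P(\mathcal A_k)\le e^{-1}\mathbb P(\mathcal A_k).$$
So $\mathbb P(\mathcal A_n)\le e^{-Q}\le1/(Pd)$. Therefore $\max_pJ_p\le n+1$ with probability tending to one.

Finally, by Lemma A.4 and (5), with probability tending to one every output particle satisfies
$$|\varphi(\theta)-\pi_0(\varphi)|\le C\sqrt{nQ/d}+C\sqrt{n\delta}\to0.\qquad∎$$

### A.10 Proof relating to Theorem 4.1

Along a subsequence on which $d\delta$ is bounded, we are in case (i) and Theorem 4.2 applies. So assume $d\delta\to\infty$.

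Fix a run, with schedule $\lambda$. By Theorem 3.1, $J\delta\asymp A$ with probability tending to one. By Lemma A.4, every output particle satisfies
$$\varphi(\theta)=\mu^\lambda_{J\delta}(\varphi)+o_{\mathbb P}(1).$$
It remains to identify $\mu^\lambda_{J\delta}(\varphi)$.

(i) By (5), $|\mu^\lambda_{J\delta}(\varphi)-\pi_0(\varphi)|\le C\sqrt{J\delta}\to0$.

(ii) Let $\Psi(\lambda)(t)=\int_0^t\sqrt d\,(AG^\lambda(u))^{-1}du$. Its slope is of order $1/A$, by Lemma A.3. By (4), on bounded time intervals,
$$|\Psi(\lambda)(t)-\Psi(\lambda')(t)|\le C\int_0^t|\lambda(u)-\lambda'(u)|\,du.$$
Picard iteration gives a unique solution of $\bar\lambda=1\wedge\Psi(\bar\lambda)$, and $t_*\asymp A$.

The sum in (9) is a Riemann sum for $\Psi(\lambda)(k\delta)$, with error $O(\sqrt\delta)$. So $\lambda=1\wedge\Psi(\lambda)+o_{\mathbb P}(1)$ uniformly, and $\Psi(\lambda)(J\delta)\to1$. Gronwall's inequality gives $\sup|\lambda-\bar\lambda|\to0$. The lower bound on the slope then gives $J\delta-t_*\to0$. We conclude by (4) and (5).

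(iii) Couple $X^\lambda$ with a stationary solution of (1) at temperature $1$, using the same Brownian motion. Concavity gives contraction as in (4), and $\pi(|\theta|^2)\le Cd$. Hence
$$|\mu_t^\lambda(\varphi)-\pi(\varphi)|\le Ce^{-t}+C\int_0^te^{-(t-u)}(1-\lambda(u))\,du.\tag{17}$$
By (9), $1-\lambda(u)\le C(J\delta-u)/A+o_{\mathbb P}(1)$, uniformly in $u\le J\delta$. So at $t=J\delta$ the right side of (17) is at most $C/A+o_{\mathbb P}(1)$. ∎

### A.11 Proof relating to Theorem 4.3

(i) Here $J\delta\ge1/\epsilon$ and $1-\lambda(u)\le\epsilon(J\delta-u)$. Apply Lemma A.4 and (17), neither of which uses Assumption A.2.

(ii) For $\lambda\in[0,3]$, the law $\pi_\lambda$ is 1-strongly log-concave. So it satisfies Poincaré's inequality with constant $1$, and integration by parts gives $\pi_\lambda(|\theta|^2)\le Cd$. Hence $\ell$ and $g_\lambda$ have variances at most $Cd$ under $\pi_\lambda$.

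From $\pi_\lambda(g_\lambda)=0$ and $\Delta\ell\le-d/K$ we get $d/K\le C\sqrt d\,\pi_\lambda(|\nabla\ell|^2)^{1/2}$. Therefore
$$cd\le\pi_\lambda(|\nabla\ell|^2)=-\operatorname{Cov}_{\pi_\lambda}(\ell,g_\lambda)\le C\sqrt{d\operatorname{Var}_{\pi_\lambda}\ell}.$$
So $\psi(\lambda)=\log\pi_0(e^{\lambda\ell})$ has $\psi''=\operatorname{Var}_{\pi_\lambda}\ell\asymp d$ on $[0,3]$.

The infinite-particle increment solves $\psi(\lambda+2h)-2\psi(\lambda+h)+\psi(\lambda)=a$. Thus $h\asymp d^{-1/2}$ and $J\asymp\sqrt d$. Part (i) applies with $\epsilon=C/(\delta\sqrt d)$. ∎
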